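# The Whole Hidden-Layer NTK Spectrum of a Two-Layer ReLU Network Can Saturate Exponentially Earlier Than Its Test Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent training-free rule stops widening a network once the smallest eigenvalue of its Neural Tangent Kernel (NTK) stops changing. We show that this can happen exponentially too early, and that waiting for the whole spectrum does not help. We study the hidden-layer NTK of two-layer ReLU networks on $n$ Gaussian inputs with power-law covariance, in dimension polynomially larger than $n$. For every $\delta>0$ we give such a problem in which all $n$ eigenvalues are within any fixed relative tolerance of their limits from width $O(\log n)$ onward. The infinite-width network has vanishing test error, yet no two-layer network of width $n^{1-\delta}$, with any weights and activations, does appreciably better than predicting zero. For a monomial target we also find the exact limiting test error of lazy training at widths $m\gg\log n$. It is a function of the ratio of the width to the *largest* eigenvalue. Conversely, for any bounded inputs on which the smallest eigenvalues are bounded below, lazy training at a large multiple of the largest eigenvalue approximates the infinite-width predictions.

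## 1 Introduction

It would be useful to know, before training, how wide a network has to be. Sunada, Yamasaki and Maki call the width at which test error levels off the *cardinal width*. They give upper bounds on test error in terms of the smallest NTK eigenvalue $\mu_{\min}$. They then estimate the cardinal width by the width at which $\mu_{\min}$, computed at initialization, levels off. The two widths agree in their experiments. For isotropic high-dimensional inputs, the theory of Montanari & Zhong (2022) points the same way.

We ask how far this agreement can be turned into a guarantee. One might hope to prove it up to a polynomial factor, or to rescue it by monitoring more eigenvalues. We rule out both, and identify the scale that does give a guarantee. All kernels below are those of the hidden layer of a two-layer ReLU network. Our contributions are these:

1. **Early saturation of the spectrum:** On high-dimensional Gaussian inputs with power-law covariance, every NTK eigenvalue saturates, in relative terms, by width $O(\log n)$.

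2. **Late saturation of the test error:** On the same inputs, with a noiseless monomial target of even degree $\ell$, we compute the limiting error curve of lazy training. Its whole descent takes place at widths of order $\mu_{\max}\asymp n^{1-1/\ell}$.

3. **A lower bound for every training method:** For a suitable member of this family and a polynomial target that the infinite-width network learns, every two-layer network of width $n^{1-\delta}$ fails. This covers feature learning and all optimizers.

4. **A matching upper bound:** For bounded inputs with smallest eigenvalues bounded below, width $O(\mu_{\max}/\varepsilon)$ brings lazy training within mean square $\varepsilon$ of the infinite-width predictions, for any labels of unit second moment.

## 2 Relation to Prior Works

**Width selection.** NTK eigenvalues at initialization have been used to rank architectures (Chen et al., 2021) and to choose width (Sunada et al.). Mok et al. (2022) question NTK scores experimentally. Wang et al. (2026) construct checkpoints at which rank-based scores fail to predict trainability. Our question is the distance between two saturation widths at a standard random initialization.

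**NTK spectra at finite width.** Lower bounds on $\mu_{\min}$ are given by Oymak & Soltanolkotabi (2020), Nguyen et al. (2021) and Karhadkar et al. (2024), among others. We use the Schur-product structure that these works exploit. The matrix Chernoff argument, as in Karhadkar et al., asks for width of order $\|X\|^2\log n/\mu_{\min}$, where $X$ is the input matrix. On our inputs that is $n^{1-1/\ell}\log n$, whereas we locate all eigenvalues at width $O(\log n)$. Murray et al. (2023) relate the effective rank of the NTK to that of the inputs.

**Test error at finite width.** The closest result is that of Montanari & Zhong (2022). For uniform inputs on a high-dimensional sphere, they control both $\mu_{\min}$ and the test error once the width exceeds $n/d$ by logarithmic factors. Ghorbani et al. (2020, 2021) determine which polynomial degrees a linearized network can fit at a given width, including for spiked inputs. That high degree requires large width is therefore known. We also borrow two ideas. Many weak coordinates act as a ridge (Bartlett et al., 2020), and counting sign patterns limits approximation by ridge functions (Maiorov, 1999).

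**Summary of differences from related works**

- To our knowledge, this is the first proof that the entire NTK spectrum can saturate exponentially before the test error.
- We obtain the error curve through the transition, and a lower bound that does not assume lazy training.
- Our upper bound is at the familiar scale $\|X\|^2$. It has no factor $\log n$ once $\mu_{\min}$ is bounded below, and the curve shows that its order is optimal.

## 3 Theoretical Analysis

### 3.1 Problem Setup

**Network and kernel.** Consider the network $m^{-1/2}\sum_{r\le m}v_r\max(w_r\cdot x,0)$ with fixed signs $v_r$ and trainable $w_r$. The initial weights $w_1,w_2,\dots$ are independent $N(0,I_d)$ vectors. The NTK at initialization is

$$K_m(x,x')=(x\cdot x')\,\widehat{\mathbb E}\big[\mathbf 1\{w\cdot x>0\}\mathbf 1\{w\cdot x'>0\}\big].$$

Here $\widehat{\mathbb E}$ averages over $w_1,\dots,w_m$, and is the expectation over $w$ when $m=\infty$. We also write $K_m$ for the Gram matrix on the training inputs, and $\mu_{\max}=\mu_1\ge\dots\ge\mu_n=\mu_{\min}$ for eigenvalues.

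**Lazy training.** The $n$ training pairs are i.i.d. and independent of the weights. Gradient flow for the squared loss on the linearized network, with its initial output subtracted, converges to

$$\hat f_m(x)=K_m(x,X)K_m^{+}y.$$

This is the lazy predictor (Chizat et al., 2019), and $\hat f_\infty$ is the infinite-width predictor (Jacot et al., 2018). Write $\|f\|^2=\mathbb E_xf(x)^2$. The test error for a target $f^*$ is $E_g(f)=\|f-f^*\|^2$.

**Power-law inputs.** Fix an even $\ell\ge2$, an exponent $a\in(1-1/\ell,1)$ and a constant $c_0>0$. Let

$$d=\big\lceil c_0\,n^{1/(\ell(1-a))}\big\rceil,\qquad \lambda_j=\frac{j^{-a}}{\sum_{i\le d}i^{-a}},\qquad x_j=\sqrt{\lambda_j}\,z_j,\qquad z\sim N(0,I_d). \tag{1}$$

Then $\mathbb E|x|^2=1$ and

$$\kappa:=n\lambda_1\asymp n^{1-1/\ell}.$$

By choosing $a$, the exponent of $n$ in $d$ can be any number above one.

Let $\mathrm{He}_p$ be the monic Hermite polynomials, let $g\sim N(0,1)$, and put $\eta_p=\mathbb E[\mathrm{He}_p(g)\mathbf 1\{g>0\}]=\mathrm{He}_{p-1}(0)/\sqrt{2\pi}$. This is nonzero for odd $p$. Define

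$$b_n=2n\,\eta_{\ell-1}^2\,\lambda_1\cdots\lambda_\ell .$$

It converges to a constant $b$ proportional to $c_0^{-\ell(1-a)}$, so every $b>0$ is attainable. Constants $C,c>0$ may depend on the fixed parameters, but not on $n$ or $m$. We take $n$ large.

### 3.2 Main Results

**The spectrum.** The first theorem locates every eigenvalue at all widths above $C\log n$ simultaneously.

**Theorem 3.1** (All eigenvalues saturate at logarithmic width). *For the inputs (1), the following holds with probability tending to one. For all $C\log n\le m\le\infty$ and all $j\le n$,*

$$\left|\frac{\mu_j(K_m)}{\frac12+\frac14\kappa j^{-a}}-1\right|\le C\Big(\frac{\log n}{m}\Big)^{(1-a)/2}+Cn^{-c}.$$

*At these widths, $|\mu_{\min}(K_m)-\frac12|\le C\sqrt{\log n/m}+Cn^{-c}$. For $m\le\frac12\log_2n$, we have $\mu_{\min}(K_m)=0$.*

So $\mu_{\min}$ rises from zero to its limit at widths of order $\log n$, and $\mu_{\max}(K_\infty)\sim\kappa/4$.

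**The test error.** At such widths the test error need not have begun to fall.

**Theorem 3.2** (Exact error curve). *For the inputs (1), let $y=f^*(x)=z_1\cdots z_\ell$. Let $m=m_n$ satisfy $m/\log n\to\infty$, with $m=\infty$ allowed. Put $\theta_j=m/(m+n\lambda_j/2)$, or $\theta_j=1$ if $m=\infty$. Then, in probability,*

$$E_g(\hat f_m)-\frac{1+b\sum_{j\le\ell}\theta_j(1-\theta_j)}{\big(1+b\sum_{j\le\ell}\theta_j\big)^2}\;\longrightarrow\;0. \tag{2}$$

The zero predictor has error $1$. By (2), the network also has error $1-o(1)$ whenever $\log n\ll m\ll n^{1-1/\ell}$. The infinite-width error tends to $(1+\ell b)^{-2}$, which can be made as small as we like. The curve reaches that value if and only if $m/\kappa\to\infty$.

A network that learns features might fit one monomial with fewer neurons. The next theorem gives a target for which this is impossible.

**Theorem 3.3** (No narrow two-layer network succeeds). *For the inputs (1), fix an even $L$ with $2\le L<\ell$, and fix $\varepsilon\in(0,1)$. There are $c>0$ and polynomials $f^*=f_n^*$ of degree $L$ with $\|f^*\|=1$ such that:*

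*(i) With labels $y=f^*(x)$, $E_g(\hat f_m)\to0$ in probability whenever $\kappa\le m\le\infty$.*

*(ii) If $m\le c\,n^{(1-1/L)(1-L/\ell)}$, then every function $f(x)=\sum_{r\le m}\sigma_r(u_r\cdot x)$ has $E_g(f)\ge1-\varepsilon$. The vectors $u_r$ and functions $\sigma_r$ are arbitrary, provided each summand is square integrable.*

Biases and output weights are absorbed in the $\sigma_r$. Taking $\ell=L^2$ with $L$ large, and using Theorem 3.1, gives the separation.

**Corollary 3.4** (Exponential gap). *For all $\delta,\varepsilon\in(0,1)$ there are inputs of the form (1) and noiseless targets of norm one such that, with probability tending to one:*

- *$|\mu_j(K_m)/\mu_j(K_\infty)-1|\le\varepsilon$ for all $j\le n$ and all $m\ge C\log n$;*
- *$E_g(\hat f_\infty)\le\varepsilon$;*
- *every two-layer network as in Theorem 3.3(ii) of width at most $n^{1-\delta}$ has test error at least $1-\varepsilon$.*

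**A sufficient width.** The last theorem makes no use of (1).

**Theorem 3.5** (The largest eigenvalue suffices). *Let the training pairs and a test pair $(x,y)$ be i.i.d. from any distribution with $\mathbb Ey^2<\infty$. Fix $R,\mu,\Lambda>0$. Let $\mathcal E$ be the event that all $n+1$ inputs have norm at most $R$, and that their Gram matrices satisfy*

$$\mu_{\min}(K_m)\ge\mu,\qquad \mu_{\min}(K_\infty)\ge\mu,\qquad \mu_{\max}(K_\infty)\le\Lambda.$$

*Then*

$$\mathbb E\big[(\hat f_m(x)-\hat f_\infty(x))^2\,\mathbf 1_{\mathcal E}\big]\le\frac{16R^6}{\mu^4}\cdot\frac{\Lambda}{m}\cdot\mathbb Ey^2 .$$

For the inputs (1) and $m\gg\log n$, the event $\mathcal E$ has probability tending to one with $R=2$, $\mu=1/4$ and $\Lambda=\kappa$. Theorem 3.2 therefore shows that the condition $m/\Lambda\to\infty$ cannot be weakened. Also, $\Lambda=(n+1)R^2$ is always admissible. So for fixed $R$ and $\mu$, lazy training needs at most linear width on $\mathcal E$, and our examples approach this exponent.

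### 3.3 Sketch of Proof

Complete proofs are in Appendix A. We split the coordinates into a head, which has small total variance but produces the large eigenvalues, and a tail, which contributes almost exactly $I/2$ to the kernel.

**Theorem 3.1 (spectrum).** Let $B$ be the Gram matrix of the head. Then $K_m\approx I/2+B/4+B\circ\Delta$, where $\circ$ is the entrywise product and $\Delta$ has small entries once $m\gg\log n$. Multiplication by $\Delta$ is bounded in trace norm and small in Frobenius norm. Interpolating between the two shows that each singular value of $B\circ\Delta$ is small relative to the power law at the same index. Weyl's inequalities finish the proof.

**Theorem 3.2 (error curve).** Averaging the neurons produces the monomial together with a sampling error. This error lies in directions with eigenvalues of order $\kappa/m$. There are too few such directions to alter the ordered spectrum appreciably, but they prevent the monomial from being fitted until $m$ is of order $\kappa$. We solve the resulting $(\ell+1)$-dimensional problem explicitly.

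**Theorem 3.3 (arbitrary networks).** The degree-$L$ Hermite coefficients of a width-$m$ network form a tensor of rank at most $m$. A random sign tensor is nearly orthogonal to all such tensors.

**Theorem 3.5 (upper bound).** We compare leave-one-out residuals at the two widths and bound the variance over the neurons.

## 4 Consequences for the Cardinal Width

A rule that stops when the eigenvalues are within a fixed relative tolerance of their limits returns $O(\log n)$ on the inputs (1). This is so whether it monitors $\mu_{\min}$, the condition number, the trace or the full spectrum. Theorem 3.5 gives a safe replacement for lazy training: check that $\mu_{\min}$ is bounded below, then take the width to be a large multiple of $\mu_{\max}(K_\infty)$. That eigenvalue lies between $\|X\|^2/4$ and $\|X\|^2/2$, so neither labels nor training are needed.

**Note 1: What fails.** Our examples do not dispute the experiments of Sunada et al., and an upper bound in terms of $\mu_{\min}$ is consistent with them. What fails is the inference from the saturation of such a bound to the saturation of the error.

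**Note 2: Training both layers.** The output layer adds a positive semidefinite matrix of rank at most $m$. By interlacing, the smallest eigenvalue of the full NTK lies between $\mu_n(K_m)$ and $\mu_{n-m}(K_m)$. By Theorem 3.1 it equals $\frac12+o(1)$ throughout $\log n\ll m\le n/2$. So it is flat over this whole range, and Theorem 3.3(ii) still applies. We do not claim that this plateau is the limit of the full NTK.

**Note 3: Rules that ignore labels.** On the inputs (1), the target $z_1$ is learned with error $o(1)$ at every width $m\gg\log n$ (Appendix A.4). The target $z_1\cdots z_\ell$ needs width of order $n^{1-1/\ell}$ on the same inputs. A rule that ignores labels can be safe for both, but cannot be accurate for both.

## 5 Conclusion and Limitations

The whole hidden-layer NTK spectrum can saturate at width $O(\log n)$ while every two-layer network needs width $n^{1-\delta}$. When the inputs are bounded and the smallest eigenvalues are bounded below, the worst-case width for lazy training is set by the size of the largest eigenvalue.

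Our results concern two-layer networks. The examples are asymptotic, and their constants deteriorate as $\delta\to0$. They are also high-dimensional. Some of this is unavoidable, since $K_m$ has rank at most $md$ and invertibility at width $O(\log n)$ forces $d\gtrsim n/\log n$. Theorems 3.2, 3.3(i) and 3.5 describe lazy training only. We have not optimized the power of $\mu$ in Theorem 3.5.

## Appendix A Formal Proofs

For matrices, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ are the operator, trace and Frobenius norms, and $s_i$ is the $i$th largest singular value. Standard basis vectors are $\mathbf e_i$.

### A.1 Details of Main Tools

Fix $\zeta$ with $(1-1/\ell)/a<\zeta<1$, and note that $\zeta>1/2$. The *head* $H$ consists of the first $k=\lfloor n^\zeta\rfloor$ coordinates. The *tail* $T$ consists of the rest. From (1),

$$\omega:=\sum_{j\le k}\lambda_j\le n^{-c},\qquad n\lambda_k\le n^{-c},\qquad \sum_{j>k}\lambda_j^2\le\lambda_k. \tag{3}$$

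**Tool 1: Hermite coefficients of ridge functions.** For a unit vector $u$, a multi-index $\alpha$ and $F$ with $\mathbb EF(g)^2<\infty$,

$$\mathbb E[\mathrm{He}_\alpha(z)F(u\cdot z)]=u^\alpha\,\mathbb E[\mathrm{He}_{|\alpha|}(g)F(g)]. \tag{4}$$

Also, if standard Gaussians $g,g'$ are jointly Gaussian with correlation $t$ and $\mathbb EF(g')=0$, then $\mathbb E[F(g')\mid g]$ has $L^2$ norm at most $|t|$ times that of $F(g')$.

**Tool 2: Weighted sums of squares.** For weights $\nu_j\ge0$ and independent standard Gaussians $g_j$, Laurent & Massart (2000) give

$$\mathbb P\Big(\Big|\sum\nu_j(g_j^2-1)\Big|>2\sqrt{t\textstyle\sum\nu_j^2}+2t\max\nu_j\Big)\le2e^{-t}. \tag{5}$$

Let $S^2=\sum\lambda_jg_j^2$, summed over all coordinates or over the tail. Then **every fixed real power of $S$ tends to $1$ in every $L^p$, $p<\infty$**. Indeed, $S\to1$ in probability and its positive moments are bounded. Concavity of the logarithm gives

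$$\mathbb Ee^{-tS^2}\le(1+2t\lambda_1)^{-(1-\omega)/(2\lambda_1)}.$$

The right side is the Laplace transform of a Gamma variable with mean $1-\omega$ and shape tending to infinity. Integrating against $t^{p-1}$ bounds the negative moments.

**Tool 3: Leave-one-out residuals.** For a positive definite Gram matrix $K$, the residual at point $i$ of the kernel interpolant of the other points is

$$e_i=\frac{(K^{-1}y)_i}{(K^{-1})_{ii}},\qquad\text{and}\qquad \mu_{\min}(K)\le\frac1{(K^{-1})_{ii}}\le K_{ii}. \tag{6}$$

**The good event.** Take $N\in\{n,n+1\}$ inputs. Their Gram matrix is $A=B+U$, where $B$ comes from the head and $U$ from the tail. Let $D_w$ be the diagonal $0/1$ matrix of activations of neuron $w$, and put $(G_m)_{ii'}=\widehat{\mathbb E}[(D_w)_{ii}(D_w)_{i'i'}]$. Then

$$K_m=A\circ G_m,\qquad M\circ G_m=\widehat{\mathbb E}[D_wMD_w].$$

So $M\mapsto M\circ G_m$ preserves positivity and contracts the operator and trace norms. Put

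$$\Delta_m=G_m-\tfrac14(\mathbf 1\mathbf 1^\top+I),\qquad \rho_m=\sqrt{\log n/m}+n^{-c}.$$

**Lemma A.1.** *For small enough $c$, the event $\mathcal G_N$ on which the following hold has probability $1-O(n^{-14})$:*

1. *$\|U-I\|\le n^{-c}$ and $\max_iB_{ii}\le n^{-c}$.*
2. *$|\mu_j(B)/(\kappa j^{-a})-1|\le n^{-c}$ for $j\le k$, and $B$ has rank $k$.*
3. *For every $m\le\infty$, all entries of $\Delta_m$ are at most $C\rho_m$ in absolute value.*

*Proof.* For a unit vector $v$, the variable $v^\top Uv$ is distributed as $\sum_{j>k}\lambda_jg_j^2$. Apply (5) with $t=3N$ on a $1/4$-net of size $9^N$. This gives $\|U-(1-\omega)I\|\le C\sqrt{n\lambda_k}$. For $B_{ii}$, apply (5) with $t=\lambda_1^{-1/2}$. Together with (3), this proves part 1.

The $N\times k$ Gaussian matrix of the head has all its singular values in $[\sqrt N-2\sqrt k,\sqrt N+2\sqrt k]$ with probability at least $1-2e^{-k/2}$. Part 2 follows by the min–max principle. Parts 1 and 2 fail with probability smaller than every power of $1/n$.

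Part 1 implies that all entries of $A-I$ are $O(n^{-c})$. The entry of $G_\infty$ for two inputs at angle $\varphi$ is $(\pi-\varphi)/(2\pi)$. Hence the entries of $\Delta_\infty$ are $O(n^{-c})$. By Hoeffding's inequality, a given entry of $G_m-G_\infty$ exceeds $3\sqrt{\log n/m}+1/n$ in absolute value with probability at most $2n^{-18}e^{-2m/n^2}$. Summing over entries and over $m$ gives $O(n^{-14})$. ∎

Write $U\circ G_m=\operatorname{diag}(G_m)+(U-I)\circ G_m$, and note that $B\circ G_m\succeq0$. On $\mathcal G_N$ we get

$$\|U\circ G_m-\tfrac12I\|\le C\rho_m,\qquad \tfrac12-C\rho_m\le\mu_{\min}(K_m)\le(K_m)_{ii}\le\tfrac12+C\rho_m. \tag{7}$$

### A.2 Proof of Theorem 3.1 (Spectrum)

The next lemma is Marcinkiewicz's interpolation argument, applied to singular values.

**Lemma A.2.** *On $\mathcal G_N$, for all $i$ and $m$, we have $s_i(B\circ\Delta_m)\le C\rho_m^{2-2a}\,\kappa\,i^{-a}$.*

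*Proof.* Write $\rho=\rho_m$. For every matrix $M$,

$$\|M\circ\Delta_m\|_1\le2\|M\|_1,\qquad \|M\circ\Delta_m\|_F\le C\rho\|M\|_F .$$

Let $t=\rho^2i$. Split the spectral decomposition of $B$ as $B'+B''$, where $B'$ contains the indices $j\le t$. Since $1/2<a<1$,

$$\|B'\|_1\le C\kappa t^{1-a},\qquad \|B''\|_F\le C\kappa t^{1/2-a}.$$

Both bounds also hold for $t<1$, when $B'=0$. With $i'=\lceil i/2\rceil$,

$$s_i(B\circ\Delta_m)\le s_{i'}(B'\circ\Delta_m)+s_{i'}(B''\circ\Delta_m)\le\frac{C\kappa t^{1-a}}{i}+\frac{C\rho\kappa t^{1/2-a}}{\sqrt i}.$$

Each term is a constant times $\rho^{2-2a}\kappa i^{-a}$. ∎

Work on $\mathcal G_n$. We have $B\circ G_m=\frac14B+\frac14\operatorname{diag}(B)+B\circ\Delta_m$. By (7) and part 1 of Lemma A.1,

$$\|K_m-\tfrac12I-M\|\le C\rho_m,\qquad M:=\tfrac14B+B\circ\Delta_m .$$

Let $\epsilon=\rho_m^{1-a}$, which is at most $1/2$ when $m\ge C\log n$. For $j\le n$ put $i=\lceil\epsilon j\rceil$. Lemma A.2 gives

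$$s_i(B\circ\Delta_m)\le C\epsilon^{2-a}\kappa j^{-a}\le C\epsilon\kappa j^{-a}.$$

Weyl's inequalities then give

$$\tfrac14\mu_{j+i-1}(B)-C\epsilon\kappa j^{-a}\le\mu_j(M)\le\tfrac14\mu_{j-i+1}(B)+C\epsilon\kappa j^{-a},$$

where we use the lower bound only for $j\le n/2$. The shifted indices lie between $(1-\epsilon)j$ and $(1+\epsilon)j$. By (3) and part 2 of Lemma A.1, $|\mu_p(B)-\kappa p^{-a}|\le n^{-c}(1+\kappa p^{-a})$ for every $p\le n$. Therefore

$$\big|\mu_j(K_m)-\tfrac12-\tfrac14\kappa j^{-a}\big|\le C\epsilon\,(1+\kappa j^{-a}).$$

For $j>n/2$, the lower bound here comes from (7), because $\kappa j^{-a}\le n^{-c}$. This proves the first claim. The second is (7).

For the last claim, let $m=\lfloor\frac12\log_2n\rfloor$, and condition on inputs satisfying part 1 of Lemma A.1. A given input activates none of the first $m$ neurons with probability $2^{-m}\ge n^{-1/2}$. Two given inputs both do so with probability $4^{-m}(1+O(n^{-c}))^m=(1+o(1))4^{-m}$. By Chebyshev's inequality, such an input exists with probability tending to one. It gives a zero row at this and every smaller width. ∎

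### A.3 Proof of Theorem 3.2 (Error Curve)

For functions $\Theta$ from neurons to $\mathbb R^k$, use the inner product $\langle\Theta,\Theta'\rangle=\widehat{\mathbb E}[\Theta(w)\cdot\Theta'(w)]$ and its norm $|\cdot|_m$. The head feature map is

$$\Phi(x)(w)=\mathbf 1\{w\cdot x>0\}\,x_H .$$

Its Gram matrix is $B\circ G_m$. For a function $h$, put $V(h)=2n\,\mathbb E_x[h(x)\Phi(x)]$. An unadorned $\mathbb E$ averages over both inputs and weights.

The following lemma lets us identify the residual by guessing it.

**Lemma A.3.** *Let $m/\log n\to\infty$ and $y=f^*(x)$. Let $h$ and $\Theta$ depend on the weights but not on the sample. Suppose that $\mathbb E(f^*)^4+\mathbb Eh^4\le C$ and*

$$\mathbb E|\Theta-V(h)|_m^2=o(n),\qquad \mathbb E\big(f^*-h-\langle\Theta,\Phi\rangle\big)^2=o(1).$$

*Then $\|f^*-\hat f_m-h\|\to0$ in probability.*

*Proof.* Add an independent test point, so that $N=n+1$. Let $K$ be the kernel matrix on these points and $\mathbf h$ the vector of values of $h$. Let $\boldsymbol\Phi$ be the operator that sends $\Theta$ to the vector of values of $\langle\Theta,\Phi\rangle$. Since $K=\boldsymbol\Phi\boldsymbol\Phi^*+U\circ G_m$,

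$$y-2K\mathbf h=(y-\mathbf h-\boldsymbol\Phi\Theta)+\boldsymbol\Phi(\Theta-2\boldsymbol\Phi^*\mathbf h)+(I-2U\circ G_m)\mathbf h. \tag{8}$$

On $\mathcal G_N$ we have $\|K^{-1}\|\le4$. As $\boldsymbol\Phi\boldsymbol\Phi^*\preceq K$, we also have $\|K^{-1}\boldsymbol\Phi\|\le2$.

Given the weights, $\boldsymbol\Phi^*\mathbf h$ is a sum of $N$ independent copies of $h(x)\Phi(x)$. Moreover,

$$\mathbb E|h\Phi|_m^2\le(\mathbb Eh^4)^{1/2}(\mathbb E|x_H|^4)^{1/2}\le C\omega=o(1).$$

Hence $\mathbb E|2\boldsymbol\Phi^*\mathbf h-V(h)|_m^2=o(n)$. Multiply (8) by $K^{-1}$ and use (7) and the hypotheses. This gives

$$\mathbb E\big[|K^{-1}y-2\mathbf h|^2\mathbf 1_{\mathcal G_N}\big]=o(n).$$

By (6) and (7), $1/(K^{-1})_{ii}=\frac12+o(1)$ uniformly on $\mathcal G_N$. So the leave-one-out residuals satisfy $\mathbb E[|e-\mathbf h|^2\mathbf 1_{\mathcal G_N}]=o(n)$. The event $\mathcal G_N$ is invariant under permuting the points, so at the test point

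$$\mathbb E\big[(f^*-\hat f_m-h)(x)^2\,\mathbf 1_{\mathcal G_N}\big]=o(1).$$

On the training event $\mathcal G_n$ we have $\hat f_m(x)^2\le4|x|^2\sum_{i\le n}y_i^2$. By Cauchy–Schwarz, $\mathcal G_n\setminus\mathcal G_N$ contributes $O(n\cdot n^{-7})$ to the mean square. Thus $\mathbb E[\|f^*-\hat f_m-h\|^2\mathbf 1_{\mathcal G_n}]\to0$, and $\mathbb P(\mathcal G_n)\to1$. ∎

**The ingredients.** Let $\chi=z_1\cdots z_\ell$. For $j\le\ell$, put $\kappa_j=n\lambda_j\asymp\kappa$ and $\beta_j=\kappa_j/(2m)$, so that $\theta_j=1/(1+\beta_j)$. Define

$$c_j(w)=\eta_{\ell-1}\prod_{i\le\ell,\ i\ne j}\sqrt{\lambda_i}\,w_i,\qquad \psi=\tfrac12\operatorname{sign}(w\cdot x),\qquad \tilde\psi=\tfrac12\operatorname{sign}(w_T\cdot x_T),$$

where $w_i$ in the product is a coordinate of $w$. The variable $c_j$ is centered and independent of $w_T$. It satisfies $2\kappa_j\mathbb Ec_j^2=b_n$ and $\mathbb Ec_j^4\le C(\mathbb Ec_j^2)^2$. The angle between $x$ and $x_T$ tends to zero in probability, so $\mathbb P(\psi\ne\tilde\psi)\to0$. Set

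$$\xi_j(x)=2\kappa_jz_j\,\widehat{\mathbb E}[c_j\tilde\psi],\qquad \Theta_j(w)=2n\sqrt{\lambda_j}\,c_j(w)\,\mathbf e_j,\qquad \Theta_j^\circ=\Theta_j-\widehat{\mathbb E}\Theta_j .$$

When $m=\infty$, both $\xi_j$ and $\beta_j$ vanish. In general, the moments of independent sums give

$$\mathbb E\xi_j^4\le C\beta_j^2,\qquad \mathbb E|\Theta_j|_m^2=2nb_n,\qquad \mathbb E|\Theta_j^\circ-\Theta_j|_m^2=2nb_n/m. \tag{9}$$

We prove four estimates.

**(S1) $\mathbb E|V(\chi)-\sum_j\Theta_j|_m^2=o(n)$.**

Let $S^2=\sum\lambda_iw_i^2$ and $u_i=\sqrt{\lambda_i}w_i/S$. By (4) and $z_j^2=\mathrm{He}_2(z_j)+1$, for every $j\le k$,

$$\mathbb E_x[\chi z_j\mathbf 1\{w\cdot x>0\}]=\eta_{\ell+1}u_j\prod_{i\le\ell}u_i+\mathbf 1\{j\le\ell\}\,\eta_{\ell-1}\prod_{i\le\ell,\ i\ne j}u_i .$$

The second term contributes $S^{1-\ell}\sum_j\Theta_j(w)$ to $V(\chi)(w)$. By Tool 2 and Cauchy–Schwarz, replacing $S$ by $1$ costs $o(n)$ in mean square. The first term contributes a vector of squared norm at most $Cn^2\lambda_1\prod_{i\le\ell}u_i^2$, whose mean is $O(n\lambda_1)=o(n)$.

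**(S2) $\mathbb E|V(\xi_j)-\beta_j\Theta_j|_m^2=o(n)(\beta_j+\beta_j^2)$.**

Assume $m<\infty$. For a neuron $w$ of the network,

$$V(\xi_j)(w)=8n\beta_j\sum_{w'}c_j(w')\,Q(w,w'),\qquad Q(w,w')=\mathbb E_x\big[z_j\tilde\psi(w',x)\mathbf 1\{w\cdot x>0\}x_H\big],$$

where $w'$ runs over the $m$ neurons.

First take $w'=w$. If the indicator in $Q$ is replaced by $\mathbf 1\{w_T\cdot x_T>0\}$, the expectation is exactly $\frac14\sqrt{\lambda_j}\,\mathbf e_j$. This contributes $\beta_j\Theta_j(w)$. Testing against unit vectors and using Hölder's inequality, the replacement changes $Q$ by at most $C\sqrt{\lambda_1}\,\mathbb P_x(\psi\ne\tilde\psi)^{1/2}$ in norm. Its cost in mean square is at most

$$Cn^2\beta_j^2\lambda_1\,\mathbb E\big[c_j^2\mathbf 1\{\psi\ne\tilde\psi\}\big]=o(n)\beta_j^2 .$$

Now take $w'\ne w$. Let $\tilde u$ be the unit vector along $(\sqrt{\lambda_i}w_i)_{i>k}$, and define $\tilde u'$ likewise. Apart from $\tilde\psi(w',x)$, the integrand of $Q$ depends only on $z_H$ and $\tilde u\cdot z_T$. Condition on these and use the second part of Tool 1. This gives $|Q(w,w')|\le C\sqrt{\lambda_1}\,|\tilde u\cdot\tilde u'|$. By Tool 2, Cauchy–Schwarz and (3),

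$$\mathbb E(\tilde u\cdot\tilde u')^2\le C\sum_{i>k}\lambda_i^2\le C\lambda_k. \tag{10}$$

Given $w$, the terms with $w'\ne w$ are independent. They are centered, because $Q$ depends on $w'$ only through its tail. Their total mean square is therefore at most

$$Cn^2\beta_j^2\,m\,\mathbb Ec_j^2\,\lambda_1\lambda_k\le Cn\beta_j\kappa\lambda_k=o(n)\beta_j .$$

**(S3) $\mathbb E\big(\langle\Theta_j^\circ,\Phi\rangle-b_n\chi-\xi_j\big)^2=o(1)(1+\beta_j)$.**

Since $\widehat{\mathbb E}\Theta_j^\circ=0$, we may subtract $\frac12$ from the indicator in $\Phi$. Hence

$$\langle\Theta_j^\circ,\Phi\rangle-\xi_j=2\kappa_jz_j\widehat{\mathbb E}[c_j(\psi-\tilde\psi)]-2\kappa_jz_j(\widehat{\mathbb E}c_j)(\widehat{\mathbb E}\psi).$$

Given $x$, formula (4) applied to $w$ shows that the first term has mean $b_n\chi|x|^{1-\ell}$. By Tool 2 this is $b_n\chi+o(1)$ in $L^2$. Its conditional variance, averaged over $x$, is at most

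$$\frac{4\kappa_j^2}m\,\mathbb E\big[z_j^2c_j^2\mathbf 1\{\psi\ne\tilde\psi\}\big]=o(\beta_j).$$

In the second term, both averages are centered given $x$. Their fourth moments are $O((\mathbb Ec_j^2)^2/m^2)$ and $O(1/m^2)$. So that term has mean square $O(\beta_j/m)$.

**(S4) The functions $\chi,\xi_1,\dots,\xi_\ell$ are orthogonal, and $\|\xi_j\|^2=\beta_j(b+o_{\mathbb P}(1))$.**

Each $\xi_j$ is $z_j$ times a function of the tail, which gives orthogonality. For $m<\infty$, expand $\|\xi_j\|^2$ as a double sum over neurons. The diagonal equals $(\kappa_j^2/m)\widehat{\mathbb E}c_j^2=\beta_j(b+o_{\mathbb P}(1))$. The off-diagonal terms are centered, and are uncorrelated for distinct unordered pairs. Since $|\mathbb E_x[\tilde\psi(w,x)\tilde\psi(w',x)]|\le|\tilde u\cdot\tilde u'|$, their sum has mean square $O(\beta_j^2\lambda_k)$ by (10).

**Synthesis of (S1)–(S4).** Put $\gamma=(1+b_n\sum_j\theta_j)^{-1}$ and

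$$h=\gamma\Big(\chi-\sum_j\theta_j\xi_j\Big),\qquad \Theta=\gamma\sum_j\theta_j\Theta_j^\circ .$$

Since $\theta_j(1+\beta_j)=1$, the factors $\theta_j$ absorb all dependence on $\beta_j$ in (9), (S2) and (S3). In particular $\mathbb Eh^4\le C$.

By (S1), (S2) and (9), up to errors of mean square $o(n)$,

$$V(h)=\gamma\sum_j(1-\theta_j\beta_j)\Theta_j=\gamma\sum_j\theta_j\Theta_j=\Theta .$$

By (S3), up to an error of mean square $o(1)$,

$$h+\langle\Theta,\Phi\rangle=\gamma\Big(1+b_n\sum_j\theta_j\Big)\chi=\chi .$$

So Lemma A.3 applies, and $E_g(\hat f_m)=\|h\|^2+o_{\mathbb P}(1)$. By (S4), $\|h\|^2=\gamma^2(1+b\sum_j\theta_j^2\beta_j)+o_{\mathbb P}(1)$. Since $\theta_j\beta_j=1-\theta_j$, this is (2). ∎

### A.4 Proof of Theorem 3.3 (Arbitrary Networks)

Let $q=\lfloor n^{1/L-1/\ell}\rfloor$ and $M=q^L$. Divide the first $Lq$ coordinates into blocks $I_1,\dots,I_L$ of size $q$. They all lie in the head, since $\zeta>1/2$. For signs $\tau_{\mathbf i}$ indexed by $\mathbf i\in I_1\times\dots\times I_L$, put

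$$f^*=M^{-1/2}\sum_{\mathbf i}\tau_{\mathbf i}\,z_{i_1}\cdots z_{i_L}.$$

Then $\|f^*\|=1$, and $\mathbb E(f^*)^4\le9^L$ by Gaussian hypercontractivity.

**Part (i), for any signs.** Use Lemma A.3 with $h=0$ and

$$\Theta(w)=\frac1{\eta_{L-1}\sqrt M}\sum_{\mathbf i}\tau_{\mathbf i}\,\frac{w_{i_2}\cdots w_{i_L}}{\sqrt{\lambda_{i_1}\cdots\lambda_{i_L}}}\;\mathbf e_{i_1}.$$

Since $q^L\le n^{1-L/\ell}$, $a<1$ and $q\to\infty$,

$$\mathbb E|\Theta|_m^2\le C\lambda_{Lq}^{-L}\le Cq^{aL}n^{L/\ell}=o(n).$$

By (4), the mean of $\langle\Theta,\Phi(x)\rangle$ given $x$ is $f^*(x)|x|^{1-L}$. This is $f^*+o(1)$ in $L^2$ by Tool 2. The conditional variance, averaged over $x$, is at most $\lambda_1\mathbb E|\Theta|_m^2/m=o(\kappa/m)$. So both hypotheses hold when $m\ge\kappa$.

The claim in Note 3 follows in the same way with the constant function $\Theta=2\mathbf e_1/\sqrt{\lambda_1}$. Here $|\Theta|_m^2=4/\lambda_1=o(n)$ and $\mathbb E(\langle\Theta,\Phi\rangle-z_1)^2=1/m$.

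**Part (ii), for suitable signs.** We use Warren's theorem in the form given by Goldberg & Jerrum (1995): if $s\ge P$, then $s$ real polynomials of degree at most $L$ in $P$ variables take at most $(8eLs/P)^P$ sign patterns in $\{-1,0,1\}^s$.

It suffices to treat $m=\lfloor c'q^{L-1}\rfloor$ for a small constant $c'$, since $q^{L-1}\asymp n^{(1-1/L)(1-L/\ell)}$. Each summand of $f$ is a ridge function of $z$. By (4), the numbers $F_{\mathbf i}=\sqrt M\,\mathbb E_x[fz_{i_1}\cdots z_{i_L}]$ have the form

$$F_{\mathbf i}=\sum_{r\le m}t_{r,i_1}\cdots t_{r,i_L}.$$

Here the scalar Hermite coefficient of each summand is absorbed in its first block. So the $F_{\mathbf i}$ are polynomials of degree $L$ in $P=mLq\le c'LM$ variables.

Let $J=\lceil4/\varepsilon\rceil$. Obtain $\tilde F_{\mathbf i}$ by clipping $F_{\mathbf i}$ to $[-1,1]$ and rounding down to a multiple of $1/J$. Clipping does not increase the distance to $\tau_{\mathbf i}$. So Bessel's inequality gives

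$$E_g(f)\ge\frac1M\sum_{\mathbf i}(F_{\mathbf i}-\tau_{\mathbf i})^2\ge1-\frac\varepsilon2-\frac2M\sum_{\mathbf i}\tau_{\mathbf i}\tilde F_{\mathbf i}. \tag{11}$$

The array $\tilde F$ is determined by the signs of the $(2J+1)M$ polynomials $F_{\mathbf i}-p/J$ with $|p|\le J$. The number of possible arrays is therefore at most

$$\big(8eL(2J+1)M/P\big)^P\le e^{\varepsilon^2M/64}$$

when $c'$ is small enough.

Choose the signs uniformly at random. For a fixed array, Hoeffding's inequality bounds the probability that $\sum\tau_{\mathbf i}\tilde F_{\mathbf i}>\varepsilon M/4$ by $e^{-\varepsilon^2M/32}$. By the union bound, some choice of signs avoids this for every array. For that choice, (11) gives $E_g(f)\ge1-\varepsilon$ for every $f$. ∎

### A.5 Proof of Theorem 3.5 (Upper Bound)

Condition on all $N=n+1$ pairs. Assume that they satisfy the conditions in $\mathcal E$ that do not involve $K_m$. Write $K=K_\infty$ and $\Gamma=K_m-K$, and let $A$ be the Gram matrix of the inputs.

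**Variance over neurons.** Since $\mathbb E_wD_w=I/2$,

$$K=\tfrac14A+\mathbb E_w\big[(D_w-\tfrac12I)A(D_w-\tfrac12I)\big]\succeq\tfrac14A .$$

Hence $\|A\|\le4\Lambda$. For every fixed vector $v$, independence of the neurons gives

$$\mathbb E|\Gamma v|^2\le\frac1m\mathbb E_w|D_wAD_wv|^2\le\frac{\|A\|}m\,\mathbb E_w[v^\top D_wAD_wv]\le\frac{4\Lambda}m\,v^\top Kv. \tag{12}$$

**Comparison of residuals.** Let $e$ and $e^{(m)}$ be the leave-one-out residuals for $K$ and $K_m$. Put $\alpha=K^{-1}y$ and $\alpha^{(i)}=\alpha-e_iK^{-1}\mathbf e_i$. By (6), the $i$th coordinate of $\alpha^{(i)}$ is zero. Also,

$$y=K_m\alpha^{(i)}-\Gamma\alpha^{(i)}+e_i\mathbf e_i .$$

Substituting this in formula (6) for $K_m$ gives, on $\mathcal E$,

$$e_i^{(m)}-e_i=-\frac{(K_m^{-1}\Gamma\alpha^{(i)})_i}{(K_m^{-1})_{ii}} .$$

Since $1/(K_m^{-1})_{ii}\le R^2$,

$$|e^{(m)}-e|^2\,\mathbf 1_{\mathcal E}\le\frac{2R^4}{\mu^2}\Big(|\Gamma\alpha|^2+\sum_ie_i^2\,|\Gamma K^{-1}\mathbf e_i|^2\Big).$$

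By (12), the expectation of the bracket over the weights is at most

$$\frac{4\Lambda}m\Big(y^\top K^{-1}y+\sum_i\frac{\alpha_i^2}{(K^{-1})_{ii}}\Big)\le\frac{4\Lambda}m\cdot\frac{2R^2|y|^2}{\mu^2},$$

where we used (6) and $\mu\le R^2$.

Finally, average over the data and divide by $N$. The event $\mathcal E$ is invariant under permuting the points, and at the test point $e_N^{(m)}-e_N=\hat f_\infty(x)-\hat f_m(x)$. This gives the stated bound. ∎
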